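# Minimax Regret of Online Sigmoid Regression under Square Loss and the Tribonacci Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the loss bound of Zhdanov and Vovk for online generalized linear regression can be improved for smooth sigmoid activations, such as the logistic, probit and complementary log-log functions. Fix the dimension $n\ge2$, and let the outcomes lie in $[0,1]$, the attributes in $[-1,1]$, and the weight vectors in the ball of radius $B$. Their bound on the regret over $T$ steps is $\frac n4\ln T+\frac n2\ln B+O(1)$. For $B$ above a constant and $T\ge\ln^4B$, we show that the minimax regret is $\frac n4\ln T+\frac{n-1}2\ln B+O(1)$. If one attribute is the constant 1, it is

$$\frac n4\ln T+\Big(\frac{n-2}2+\frac1{4\ln\tau}\Big)\ln B$$

to within $0.09\ln\ln B+O(1)$, where $\tau=1.839\ldots$ is the tribonacci constant. The upper bound comes from a new algorithm whose inner learning rate exceeds the mixability constant of the square loss. In the same setting, however the original algorithm is regularized, its regret is at least this expression with $0.45$ in place of $1/(4\ln\tau)=0.410\ldots$, minus $O(\ln\ln(BT))$.

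**Keywords:** online prediction, Aggregating Algorithm, square loss function, generalized linear models, lower bounds.

## 1 Introduction

A generalized linear model predicts a bounded outcome by applying an activation function $\sigma$ to a linear form $\theta'x$. When the classes are well separated, the best weight vector $\theta$ is long. A loss bound should therefore be sharp in the norm $B$ of the weights as well as in the number of steps $T$.

Zhdanov and Vovk [16] introduced the Aggregating Algorithm for Generalized Linear Models (AAGLM). With the best regularization, their bound on its square-loss regret in dimension $n$ is $\frac n4\ln T+\frac n2\ln B+O(1)$. They asked for data sets on which the guarantee is tight. We show that for sigmoid activations and $n\ge2$ the first term is exact and the second is not. The correct second term depends on whether the model has an intercept, as it does in all the experiments of [16].

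The lower bounds for the square loss that are closest to ours concern linear experts [14, 11, 7]. They identify the coefficient of $\ln T$, in [7] with an error of order $\ln\ln T$, and contain no term growing with $B$. For $N$ arbitrary experts, the regret $\frac12\ln N$ of the Aggregating Algorithm (AA) at learning rate 2 is asymptotically optimal [8, 13]. This suggests that each further parameter direction should cost $\frac12\ln B$. We find that with an intercept one direction costs less.

More is known for the logarithmic loss. Foster et al. [5] use binary search among thresholds to show that a term of order $\ln B$ is unavoidable. Shamir [12] and Wu et al. [15] obtain the optimal coefficient of $\ln T$. Sharp results for large weights are given in [4, 17] for inputs that are fixed in advance or random. These results do not determine the square-loss regret against adaptively chosen inputs.

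We borrow several tools. Our lower bound combines the noisy bisection of Horstein [9] and Burnashev and Zigangirov [1] with the mutual information method of universal coding [3, 12]. The equation defining $\tau$ also occurs in Schalkwijk's feedback codes [10]. Our algorithm lets an expert be represented by a common prediction until it is singled out, an idea related to specialist experts [6, 2]. The local Taylor argument is adapted from [16].

Section 2 states the three theorems, and Section 3 specializes them. Section 4 derives the new aggregation algorithm. Section 5 exhibits a data set that is hard for the AAGLM. Sections 6–8 prove the theorems.

## 2 Prediction Protocol and Loss Bounds

Fix $n\ge2$, and let $e_1,\dots,e_n$ be the standard basis. For $\rho\in[0,1]$ put

$$\mathbf X_\rho=\{x\in\mathbb R^n:\ \|x\|_\infty\le1,\ |e_1'x|\ge\rho\}.$$

Thus $\mathbf X_0$ is the whole cube, and $\mathbf X_1$ contains the inputs whose first attribute is the constant 1.

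**Protocol 1.** For $t=1,2,\dots$:

1. Reality chooses $x_t\in\mathbf X_\rho$.
2. Learner chooses $\gamma_t\in\mathbb R$.
3. Reality chooses $y_t\in[0,1]$.

Expert $\theta\in\mathbb R^n$ predicts $\xi_t^\theta=\sigma(\theta'x_t)$. The cumulative losses are $L_T=\sum_{t\le T}(\gamma_t-y_t)^2$ and $L_T^\theta=\sum_{t\le T}(\xi_t^\theta-y_t)^2$. The *regret* is $L_T-\min_{\|\theta\|\le B}L_T^\theta$, where the norm is Euclidean. For outcomes in $[Y_1,Y_2]$, all our bounds are multiplied by $(Y_2-Y_1)^2$.

We assume that $\sigma$ is a *smooth sigmoid*: it is twice continuously differentiable, $\dot\sigma>0$, $\sigma(-\infty)=0$, $\sigma(\infty)=1$, and

$$\dot\sigma(z)+|\ddot\sigma(z)|\le C(1+|z|)^{-3}.\tag{1}$$

Integrating (1) gives

$$|\sigma(z)-\mathbf 1_{z>0}|\le C(1+|z|)^{-2}.\tag{2}$$

Let $z_0=\sigma^{-1}(1/2)$. Throughout, $C$, $B_0$ and the constants in $O(\cdot)$ depend only on $n$ and $\sigma$, and $C$ may change between occurrences.

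Theorem 1 of [16] states that the AAGLM with parameter $a>0$ satisfies

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac n4\ln\Big(1+\frac{bT}a\Big),\tag{3}$$

where $b$ depends on $\sigma$. For $\|\theta\|=B\ge1$, the best $a$ gives the regret term $\frac n4\ln T+\frac n2\ln B+O(1)$.

Let $\tau$ be the real root of $\tau^3=\tau^2+\tau+1$, so that $\tau+\tau^{-3}=2$. Define

$$\eta_*=4\ln\tau=2.4375\ldots,\qquad c_*=1/\eta_*=0.4102\ldots,\qquad \kappa=\tfrac12-c_*<0.09,$$

$$V(T,B,\rho)=\frac n4\ln T+\frac{n-1}2\ln B-\kappa\ln(1+\rho B).$$

**Theorem 1.** *Let $\rho\in[0,1]$, $B\ge B_0$ and $T\ge\ln^4B$. Against every strategy for Learner there is a sequence of $T$ examples, with $x_t\in\mathbf X_\rho$, $e_1'x_t\ge\rho$ and $y_t\in\{0,1\}$, on which the regret is at least $V(T,B,\rho)-C$.*

**Theorem 2.** *Let $\rho\in[0,1]$ and $B\ge1$. Learner has a strategy that guarantees, for all $T\ge1$ and $\|\theta\|\le B$,*

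$$L_T\le L_T^\theta+V(T,B,\rho)+\kappa\ln\ln(3+\rho B)+C.$$

The bounds agree up to an additive constant when $\rho B$ is bounded. In general we do not know whether the term $\kappa\ln\ln(3+\rho B)$ is needed.

The next theorem shows that no sharper analysis of the AAGLM could give Theorem 2. As in (3), the integrals in the AAGLM are evaluated exactly.

**Theorem 3.** *Let $B\ge B_0$ and $T\ge\ln^4B$. For every $a>0$ there is a sequence of $T$ examples, with $x_t\in\mathbf X_1$ and $e_1'x_t=1$, on which the regret of the AAGLM is at least*

$$\frac n4\ln T+\Big(\frac{n-2}2+0.45\Big)\ln B-\frac14\ln\ln(BT)-C.$$

## 3 Examples and Performance Guarantees

The logistic, probit and complementary log-log activations have exponentially decaying first and second derivatives. Hence all three are smooth sigmoids. In the first two corollaries, $B\ge B_0$ and $T\ge\ln^4B$.

### 3.1 Regression without an Intercept

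Taking $\rho=0$ gives the following.

**Corollary 1.** *For inputs in $[-1,1]^n$, the minimax regret is $\frac n4\ln T+\frac{n-1}2\ln B+O(1)$.*

For fixed $B$, therefore, (3) is tight up to an additive constant. As $B$ grows, its optimized form can be lowered by $\frac12\ln B+O(1)$ and no further.

### 3.2 Regression with an Intercept

Taking $\rho=1$ gives a different answer.

**Corollary 2.** *For inputs in $\{1\}\times[-1,1]^{n-1}$, the minimax regret $R$ satisfies*

$$-C\le R-\frac n4\ln T-\Big(\frac{n-2}2+\frac1{4\ln\tau}\Big)\ln B\le0.09\ln\ln B+C.$$

The toy problem in [16] has $n=2$ and an intercept. In that setting the coefficient of $\ln B$ is 1 in (3), at least $0.45$ for the AAGLM itself, and $0.4102\ldots$ for an optimal strategy.

### 3.3 Unknown Norm

Knowing $B$ in advance is worth little, as we show at the end of Section 7.

**Corollary 3.** *For each $\rho$, a single strategy guarantees, for all $T\ge1$, $B\ge1$ and $\|\theta\|\le B$,*

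$$L_T\le L_T^\theta+V(T,B,\rho)+1.09\ln\ln(3+B)+C.$$

## 4 Derivation of the Prediction Algorithm

The learning rate 2 is forced by experts whose predictions are close to $1/2$. When inputs are bounded away from zero, most experts with long weight vectors instead predict almost 0 or almost 1. Such experts allow a higher rate.

A weighted family of predictions can be viewed as a random variable $\xi\in[0,1]$. To *merge it at rate $\eta$* is to output

$$\gamma=\Big(-\frac1\eta\ln\mathbb Ee^{-\eta\xi^2}\Big)^{1/2}.$$

This number lies between the infimum and the supremum of the merged predictions.

**Lemma 1.** *The inequality*

$$\mathbb Ee^{-\eta(\xi-y)^2}\le e^{-\eta(\gamma-y)^2}\qquad\text{for all }y\in[0,1]\tag{4}$$

*holds in each of the following cases:*

(i) $\eta=2$;

(ii) $\mathbb E\min(\xi,1-\xi)\le\varepsilon\le10^{-3}$ *and* $\eta=\eta_*-256\varepsilon$.

*Proof.* Let $H(y)$ be the ratio of the left side of (4) to the right side. It is an average of exponentials of affine functions of $y$, so it is convex. Since $H(0)=1$, it suffices to prove $H(1)\le1$.

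In case (i), some number $\tilde\gamma$ satisfies (4), because the square loss is 2-mixable [14]. Taking $y=0$ gives $\tilde\gamma\le\gamma\le1$. Hence $\gamma$ satisfies (4) at $y=1$.

In case (ii) we have $2<\eta<2.5$. If $\gamma=0$, then $\xi=0$ almost surely and there is nothing to prove.

Suppose that $\gamma>0$ and $\min(\gamma,1-\gamma)\le1/60$. Let $Y$ be a Bernoulli variable with mean $\gamma$, independent of $\xi$. For $|\lambda|\le5$,

$$\ln\mathbb Ee^{\lambda(Y-\gamma)}\le\gamma(e^\lambda-1-\lambda)\le6\gamma\lambda^2.$$

By symmetry the left side is also at most $6(1-\gamma)\lambda^2$, so it is at most $\lambda^2/10$. We have

$$(\gamma-Y)^2-(\xi-Y)^2=2(\xi-\gamma)(Y-\gamma)-(\xi-\gamma)^2.$$

Condition on $\xi$ and take $\lambda=2\eta(\xi-\gamma)$. Since $4\eta^2/10\le\eta$, we obtain $(1-\gamma)H(0)+\gamma H(1)\le1$, as required.

Suppose finally that $\min(\gamma,1-\gamma)>1/60$, so that $4\gamma(1-\gamma)\ge1/16$. Put $F(u)=e^{-\eta u^2}+e^{-\eta(1-u)^2}$. In terms of $v=(u-\frac12)^2$,

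$$\ln F(u)=\ln2-\eta/4-\eta v+\ln\cosh(\eta\sqrt v).$$

This is concave in $v$, because $\tanh(z)/z$ decreases for $z>0$. Therefore

$$\ln\frac{F(\gamma)}{F(0)}\ge4\gamma(1-\gamma)\ln\frac{F(1/2)}{F(0)}=4\gamma(1-\gamma)\Big(\frac\eta4-\ln\cosh\frac\eta2\Big).$$

The last bracket vanishes at $\eta_*$, where $F(1/2)=2/\tau=1+\tau^{-4}=F(0)$. For $\eta\ge2$ its derivative is at most $\frac14-\frac12\tanh1<-\frac18$. Thus the bracket is at least $32\varepsilon$, and $F(\gamma)\ge F(0)e^{2\varepsilon}\ge F(0)+2\varepsilon$.

On the other hand, $F(0)=F(1)$ and $|\dot F|\le\sqrt{2\eta/e}<2$ on $[0,1]$. Hence $\mathbb EF(\xi)\le F(0)+2\varepsilon\le F(\gamma)$. Subtracting $\mathbb Ee^{-\eta\xi^2}=e^{-\eta\gamma^2}$ gives $H(1)\le1$. ∎

By *the AA with prior $P_0$* we mean merging at rate 2 with weights $e^{-2L_{t-1}^\theta}P_0(d\theta)$. Multiplying (4) over the steps gives its usual guarantee

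$$L_T\le-\tfrac12\ln\int e^{-2L_T^\theta}P_0(d\theta).\tag{5}$$

Now consider $N$ experts whose predictions satisfy, for some $K\ge1$,

$$\sum_{k=1}^N\min(\xi_t^k,1-\xi_t^k)\le K\qquad\text{at every step }t.\tag{6}$$

Case (ii) applies as long as no expert has much weight. We therefore keep the light experts in a pool $U$ that is merged at the high rate. An expert that becomes heavy leaves the pool and is merged at rate 2 from then on.

**Algorithm 1.** Two-rate Aggregating Algorithm

Set $\varepsilon=10^{-3}/\ln(3N)$, $\eta=\eta_*-256\varepsilon$, $\alpha=2/\eta$, $\delta=\varepsilon/K$ and $D=\delta^{\alpha-1}/\alpha$. Start with $U=\{1,\dots,N\}$ and all $w_k=1$. Let $W$ always denote the current value of $\sum_{k\in U}w_k$. For $t=1,2,\dots$:

1. While some $k\in U$ has $w_k>\delta W$, remove it from $U$.
2. If $U\ne\emptyset$, merge the $\xi_t^k$, $k\in U$, with weights $w_k$ at rate $\eta$. Call the result $\gamma_t^U$.
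3. Merge at rate 2 the prediction $\gamma_t^U$, with weight $DW^\alpha$, and the $\xi_t^k$, $k\notin U$, with weights $w_k^\alpha$. Output the result $\gamma_t$.
4. Read $y_t$ and multiply each $w_k$ by $e^{-\eta(\xi_t^k-y_t)^2}$.

**Lemma 2.** *Under (6), Algorithm 1 guarantees, for all $T$ and $k$,*

$$L_T\le L_T^k+c_*\ln N+\kappa\ln(K\ln3N)+C.$$

*Proof.* Let $\Phi=DW^\alpha+\sum_{k\notin U}w_k^\alpha$. Removing an expert of weight $w>\delta W$ does not increase $\Phi$, since by concavity

$$D\big(W^\alpha-(W-w)^\alpha\big)\ge D\alpha W^{\alpha-1}w\ge D\alpha\delta^{1-\alpha}w^\alpha=w^\alpha.$$

After step 1 the pool satisfies $\mathbb E\min(\xi,1-\xi)\le K\delta=\varepsilon$. By Lemma 1(ii), step 4 multiplies $W^\alpha$ by at most $e^{-2(\gamma_t^U-y_t)^2}$. By Lemma 1(i), it then multiplies $\Phi$ by at most $e^{-2(\gamma_t-y_t)^2}$.

Since $D\ge1$, after $T$ steps $e^{-2L_T^k}=w_k^\alpha\le\Phi\le DN^\alpha e^{-2L_T}$. Thus

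$$L_T-L_T^k\le\frac1\eta\ln N+\Big(\frac12-\frac1\eta\Big)\ln\frac1\delta+\frac12\ln\frac1\alpha.$$

It remains to use $c_*\le1/\eta\le c_*+C\varepsilon$. ∎

The strategy of Theorem 2 uses Algorithm 1 and the AA to combine $O(B^{n-1})$ local copies of the AA. We make no claim of computational efficiency.

## 5 An Extreme Data Set for the AAGLM

The AAGLM has the Gaussian prior $P_0(d\theta)\propto e^{-2a\|\theta\|^2}d\theta$. By formulas (13) and (14) of [16], it predicts

$$\gamma_t=\frac12+\frac14\ln\frac{Z_t(1)}{Z_t(0)},\qquad Z_t(y)=\int e^{-2L_{t-1}^\theta-2(\xi_t^\theta-y)^2}P_0(d\theta).\tag{7}$$

Consider examples that approach a threshold from alternate sides:

$$x_t=e_1+u_te_2,\qquad u_t=(-2)^{-t},\qquad y_t=\mathbf 1_{u_t>0}.\tag{8}$$

**Lemma 3.** *If $m^22^m\le a^{-1/2}$, the AAGLM loses at least $0.313\,m-C$ on the first $m$ examples of (8).*

*Proof.* Define $\tilde Z_t(y)$ as in (7), with $\sigma(z)$ replaced by $\mathbf 1_{z>0}$. It does not depend on $a$. We first show that $2^t\tilde Z_t(y_t)$ has a finite positive limit.

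The threshold $\psi=-\theta_1/\theta_2$ has the Cauchy distribution and is independent of the sign of $\theta_2$. An expert with $\theta_2<0$ or $|\psi|>1$ errs at least $\lfloor t/2\rfloor$ times. These experts contribute $O(e^{-t})=o(2^{-t})$.

Any other expert errs exactly when $u_i$ lies between 0 and $\psi$. Writing $\psi=u_t\chi$, it makes $\nu(\chi)$ errors, where $\nu(\chi)$ counts the $j\ge0$ for which $(-2)^j$ lies between 0 and $\chi$. Since $\nu(\chi)\ge\log_4|\chi|-1$, we have $e^{-2\nu(\chi)}\le\min(1,e^2|\chi|^{-1/\ln2})$, which is integrable. Dominated convergence gives

$$2^t\tilde Z_t(y_t)\to\frac1{2\pi}\int e^{-2\nu(\chi)}d\chi.$$

For binary predictions, $\tilde Z_t(0)+\tilde Z_t(1)=(1+e^{-2})\tilde Z_{t-1}(y_{t-1})$. Consequently $\tilde Z_t(1-y_t)/\tilde Z_t(y_t)\to1+2e^{-2}$.

Under $P_0$, the density of each $\theta'x_i$ is at most $C\sqrt a$. By (2), $|Z_t(y)-\tilde Z_t(y)|\le Ct\sqrt a$. For $t\le m$ this is a relative error of at most $Cm2^m\sqrt a\le C/m$. Finally,

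$$\Big(\frac12+\frac14\ln(1+2e^{-2})\Big)^2=0.3134\ldots$$

By (7), the loss exceeds $0.313$ at every step with $C\le t\le m$. ∎

## 6 Proof of Theorem 1

We construct a randomized strategy for Reality and a random expert $\theta$ with $\mathbb E(L_T-L_T^\theta)\ge V(T,B,\rho)-C$. Some realization is then the required sequence. By the choice of $B_0$, both $B$ and $T$ may be assumed large.

Put $\beta=B/(2\sqrt n)$. We use the experts

$$\theta=\beta s\Big(e_2-\sum_{i\ne2}\psi_ie_i\Big),\qquad s\in[1,2],\quad\psi_i\in[0,\tfrac14],\tag{9}$$

all of which have norm at most $B$. We may assume that $\rho\beta$ exceeds a large constant. Otherwise we increase $\rho$ until it does, which only restricts Reality and changes $V$ by $O(1)$.

Reality first locates $\psi_1$ to within $1/(\rho\beta)$ by a noisy search, gaining regret $c_*$ per nat of information released. She then refines all the parameters while keeping the predictions near $1/2$, gaining $1/2$ per nat. Below, $h$ is the binary entropy function in nats.

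### 6.1 The Search

Let $p=\tau^{-3}/2=0.0803\ldots$, so that $1-p=\tau/2$. Choose a constant $\Gamma$ such that $|\sigma(z)-\mathbf 1_{z>0}|\le p$ for $|z|\ge\Gamma$. Place

$$M=\Big\lfloor\frac{\rho\beta}{4(2\Gamma+1)}\Big\rfloor$$

adjacent cells of length $(2\Gamma+1)/(\rho\beta)$ in $[0,\frac14]$. Let $I_k$ be the central subinterval of length $1/(\rho\beta)$ of the $k$th cell.

Draw $s$, the $\psi_i$ with $i\ge3$, and a relative position in $[0,1]$, independently and uniformly. Let $\theta^k$ be the expert (9) whose $\psi_1$ has that position in $I_k$.

The inputs will be $x_t=\rho(e_1+u_te_2)$, where $u_t$ is an endpoint of a cell. Then $\theta'x_t=\rho\beta s(u_t-\psi_1)$. So the prediction of $\theta^k$ is within $p$ of the bit $\chi_{t,k}$ that indicates whether $I_k$ lies to the left of $u_t$.

Reality draws an independent uniform index $k_0\in\{1,\dots,M\}$. She obtains $y_t$ by flipping $\chi_{t,k_0}$ with probability $p$. Let $\pi_t$ be the posterior distribution of $k_0$ given $y_1,\dots,y_t$. She chooses $u_t$ so that the $\pi_{t-1}$-mass to its left is within $\frac12\max_k\pi_{t-1}(k)$ of $\frac12$. The search stops at the first time $S$ at which $\max_k\pi_S(k)\ge\frac12$ or $S=\lfloor T/2\rfloor$. Let $\hat k$ maximize $\pi_S$, and set $\theta=\theta^{\hat k}$.

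For $t\le S$, the conditional probability $q_t$ of $y_t=1$ given the earlier outcomes satisfies

$$|q_t-\tfrac12|\le\tfrac12\max_k\pi_{t-1}(k)\le\tfrac14.\tag{10}$$

*Learner's loss.* Let $r_k\in\{p,1-p\}$ be the probability of $y_t=1$ when $k_0=k$. By Bayes' formula and (10),

$$\mathbb E\big[\pi_t(k)^2\mid y_1,\dots,y_{t-1}\big]=\pi_{t-1}(k)^2\Big(1+\frac{(r_k-q_t)^2}{q_t(1-q_t)}\Big)\ge1.1\,\pi_{t-1}(k)^2.$$

Since $\|\pi_S\|^2\le1$, it follows that $\mathbb E\sum_{t\le S}\|\pi_{t-1}\|^2\le10$. Learner's conditional expected loss at step $t$ is at least $q_t(1-q_t)\ge\frac14-\frac14\|\pi_{t-1}\|^2$. Therefore

$$\mathbb EL_S\ge\mathbb ES/4-5/2.\tag{11}$$

*Duration.* Each step lowers the expected entropy of the posterior by $h(q_t)-h(p)\ge h(1/4)-h(p)>0$. Hence $\mathbb ES\le C\ln M$. By Markov's inequality, $\pi_S(\hat k)<\frac12$ has probability at most $C\ln M/T$. As $\pi_S(\hat k)\ge1/M$,

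$$\mathbb E\ln\frac1{\pi_S(\hat k)}\le\ln2+\frac{C\ln^2M}T\le C.\tag{12}$$

*The binary expert's loss.* Let $\Lambda_k$ count the steps $t\le S$ with $\chi_{t,k}\ne y_t$. Write $q_t(1)=q_t$ and $q_t(0)=1-q_t$. By the choice of $p$, Bayes' formula reads

$$M\pi_S(k)\prod_{t\le S}2q_t(y_t)=(2-2p)^{S-\Lambda_k}(2p)^{\Lambda_k}=\tau^{S-4\Lambda_k}.$$

The logarithm of the product has expectation $\mathbb E\sum_{t\le S}(\ln2-h(q_t))\ge0$. Together with (12), this gives

$$\mathbb E(S/4-\Lambda_{\hat k})\ge c_*\ln M-C.\tag{13}$$

*Replacing bits by sigmoids.* Put $G_k=L_S^{\theta^k}-\Lambda_k$. Suppose that at some step the prediction of $\theta^{k_0}$ is at distance $\nu\le p$ from $\chi_{t,k_0}$. That step adds $\nu^2$ to $G_{k_0}$ with probability $1-p$, and $\nu^2-2\nu$ with probability $p$. Since

$$e^{\nu^2}(1-p+pe^{-2\nu})\le e^{\nu^2-p\nu}\le1,$$

we get $\mathbb E\sum_k\pi_S(k)e^{G_k}=\mathbb Ee^{G_{k_0}}\le1$. The inequality $\ln w\le w$ gives

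$$G_{\hat k}\le\ln\frac1{\pi_S(\hat k)}+\pi_S(\hat k)e^{G_{\hat k}}.$$

So $\mathbb EG_{\hat k}\le C$ by (12). Combining this with (11) and (13),

$$\mathbb E(L_S-L_S^\theta)\ge c_*\ln(\rho\beta)-C.\tag{14}$$

### 6.2 The Refinement

**Lemma 4.** *Let $B\ge B_0$ and $T\ge\ln^4B$, and let $I\subseteq[0,\frac14]$ be an interval of length $1/(\rho\beta)$. Let $(s,\psi)$ be uniform on $[1,2]\times I\times[0,\frac14]^{n-2}$, and define $\theta$ by (9). Reality has a randomized strategy of at most $T/2$ steps, with binary outcomes and inputs in $\mathbf X_\rho$ satisfying $e_1'x\ge\rho$, against which Learner's expected excess loss over $\theta$ is at least*

$$\frac n4\ln T+\frac{n-1}2\ln\beta-\frac12\ln(\rho\beta)-C.$$

*Proof.* Put $\epsilon=4\sqrt{n/T}$. Every outcome is a Bernoulli variable with mean $\xi_t^\theta$. Reality also discloses some extra bits, which Learner is free to ignore. The outcomes and bits disclosed so far form the *record*. All inputs are functions of the record.

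*Tests.* Suppose the record confines a quantity $\zeta=\zeta(\theta)$ to an interval with midpoint $m$ and length $\ell$. Suppose also that an input $x$ satisfies

$$\theta'x=z+g\Delta\frac{\zeta-m}\ell+O(\epsilon)\tag{15}$$

for all $\theta$ consistent with the record. Here $z=O(1)$ and $\Delta\in[\epsilon,C]$ are determined by the record, and $g=g(\theta)$ has a known sign and $1\le|g|\le2$.

A *test* with parameter $A\in[1,\Delta^2/\epsilon^2]$ presents $x$ for $\lceil A/\Delta^2\rceil$ steps. Comparing the mean outcome with $\sigma(z)$ gives a guess of the sign of $\zeta-m$, and the test proposes the corresponding two-thirds of the interval. Reality then discloses an *error bit*, which says whether $\zeta$ lies outside the proposal. If it does, the opposite two-thirds are adopted. In either case the new interval contains $\zeta$ and has length $2\ell/3$.

An error requires $|\zeta-m|\ge\ell/6$ and a wrong guess. If $\Delta/\epsilon$ exceeds a large constant, then for such $\zeta$ the difference $\sigma(\theta'x)-\sigma(z)$ has the sign of $g(\zeta-m)$ and magnitude at least $\Delta/C$. Hoeffding's inequality bounds the error probability by $e^{-A/C}$. If $\Delta/\epsilon$ is bounded, so is $A$. In both cases the error bit has entropy at most $Ce^{-A/C}$.

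Put $d=|z-z_0|+\Delta$. During the test, the possible values of $\xi_t^\theta$ lie in a fixed compact subinterval of $(0,1)$ and within $Cd$ of $\frac12$. On that range,

$$-\ddot h(u)=4+\frac{4(u-1/2)^2}{u(1-u)}\le4+Cd^2.$$

Let $\bar\xi_t$ and $v_t$ be the mean and variance of $\xi_t^\theta$ given the record. By (15), $v_t\le C\Delta^2$. Given the record, the mutual information between $\theta$ and $y_t$ is

$$h(\bar\xi_t)-\mathbb E[h(\xi_t^\theta)\mid\text{record}]\le2v_t+Cd^2\Delta^2.$$

Learner's conditional expected excess loss at this step is $(\gamma_t-\bar\xi_t)^2+v_t\ge v_t$.

Let $\mathcal R$ be his total expected excess loss, and let $\mathcal I$ be the mutual information between $\theta$ and the final record. Since $\lceil A/\Delta^2\rceil\Delta^2\le CA$, the chain rule yields

$$\mathcal I\le2\mathcal R+C\,\mathbb E\sum_{\text{tests}}\big(d^2A+e^{-A/C}\big).\tag{16}$$

*Stages.* A *stage* shrinks the interval for one quantity to a target length $\ell_0$. Put $\ell_j=(3/2)^j\ell_0$. Let $J\ge0$ be the least integer such that $\ell_J$ is at least the initial length. Enlarge the initial interval about its centre to length $\ell_J$, and run tests numbered $j=J,\dots,1$. Test $j$ starts with length $\ell_j$.

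A hat denotes a value in the final interval that is consistent with the record. Put $\lambda_j=j(2/3)^j\le1$. There are $n+1$ stages, run in the following order.

(a) Take $\zeta=\phi:=\rho\beta\psi_1+z_0/s$ and $\ell_0=\epsilon$. The initial length is $O(1)$. The input $x=\rho e_1+(m/\beta)e_2$ gives

$$\theta'x=z_0-s(\phi-m).$$

Thus $d=\Delta=\ell_j\le C(2/3)^{J-j}$. Use $A=\min(j,J+1-j)$.

(b) Take $\zeta=s$ and $\ell_0=\epsilon$. The input $x=\rho e_1+\beta^{-1}(\hat\phi+\lambda_j)e_2$ gives

$$\theta'x=(z_0+\lambda_jm)+\lambda_j(s-m)+O(\epsilon).$$

Thus $\Delta=\lambda_j\ell_j=j\epsilon$ and $d\le C\lambda_j$. Here and in the remaining stages use $A=\sqrt j$.

(c) Take $\zeta=\psi_1$ and $\ell_0=\epsilon/\beta$. Since $\rho\beta\psi_1=\hat\phi-z_0/\hat s+O(\epsilon)$, we can start from a subinterval of $[0,\frac14]$ of length $O(\epsilon/(\rho\beta))$. Hence $(3/2)^J\le C/\rho$, and $\lambda:=\max(\rho,\lambda_j)\le C\lambda_j$ for $1\le j\le J$. The input

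$$x=\lambda e_1+\big(\lambda m+z_0/(\beta\hat s)\big)e_2$$

gives $\theta'x=z_0-\beta s\lambda(\psi_1-m)+O(\epsilon)$. Thus $d=\Delta=\beta\lambda\ell_j\in[j\epsilon,Cj\epsilon]$.

(d) For each $i\ge3$, take $\zeta=\psi_i$ and $\ell_0=\epsilon/\beta$. The input

$$x=e_1+\lambda_je_i+\big(\hat\psi_1+\lambda_jm+z_0/(\beta\hat s)\big)e_2$$

gives $\theta'x=z_0-\beta s\lambda_j(\psi_i-m)+O(\epsilon)$. Thus $d=\Delta=j\epsilon$.

*Admissibility.* In (a) and (b), the second attribute has magnitude at most $\frac14+C/\beta$. In (c) and (d) we have $|m|\le\frac13$, so it has magnitude at most $\frac23+C/\beta$. The first attribute is always in $[\rho,1]$.

In every stage $J\le C\ln(BT)\le CT^{1/4}$. In particular $j\epsilon=O(1)$, so $\Delta\le C$ throughout. The total number of steps is at most

$$CT^{1/4}+\epsilon^{-2}\sum_{j\ge1}\big(j(4/9)^j+nj^{-3/2}\big)\le CT^{1/4}+4n\epsilon^{-2}\le T/2.$$

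*Conclusion.* The terms $e^{-A/C}$ in (16) have a bounded sum. So do the terms $d^2A$. In (a) and (b) this follows from the geometric decay of $d$. In (c) and (d) their sum is at most $C\epsilon^2J^{7/2}\le CT^{-1/8}$. Hence $\mathcal R\ge\mathcal I/2-C$.

Initially $(s,\psi)$ is uniform on a box of volume $4^{2-n}/(\rho\beta)$. The final record confines it to a box of volume $\epsilon^n\beta^{1-n}$. The information $\mathcal I$ is at least the logarithm of the ratio of these volumes, which is

$$\frac n2\ln T+(n-1)\ln\beta-\ln(\rho\beta)-O(1).$$

This proves the lemma. ∎

The examples in the search are independent of $s$, of the $\psi_i$ with $i\ge3$, and of the relative position of $\psi_1$. Given those examples, $\theta=\theta^{\hat k}$ therefore has the distribution required by Lemma 4, with $I=I_{\hat k}$.

Reality runs the search and then the strategy of Lemma 4. She fills the remaining steps with $x_t=e_1$ and Bernoulli outcomes of mean $\xi_t^\theta$, on which the expected excess loss is nonnegative. Adding (14) to the bound of Lemma 4 gives

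$$\mathbb E(L_T-L_T^\theta)\ge\frac n4\ln T+\frac{n-1}2\ln\beta-\kappa\ln(\rho\beta)-C\ge V(T,B,\rho)-C.\qquad∎$$

## 7 Proof of Theorem 2

Fix $r\in\{1,2,4,\dots\}$. We first compete with the *shell* $r/2<\|\theta\|\le r$. For $r=1$ the shell is the whole unit ball.

Let $\Omega$ be a $(1/r)$-net of the unit sphere of $e_1^\perp$ with at most $Cr^{n-2}$ elements. Each $\omega\in\Omega$ defines a circle carrying $r$ *base points*

$$v=r(e_1\cos\varphi+\omega\sin\varphi),\qquad\varphi=2\pi i/r,\quad0\le i<r.$$

Every vector of norm $r$ is within $1+\pi<5$ of a base point. So every $\theta$ in the shell can be written as $sv+u$, where $v$ is a base point, $s\in[\frac12,1]$ and $\|u\|\le5$. We aggregate in four levels.

*Base points.* For each $v$, run the AA with the uniform prior on

$$Q_v=\{sv+u:\ \tfrac14\le s\le\tfrac54,\ \|u\|\le6\}.$$

Let $E_v=\{sv+u:|s|\le\frac14,\ \|u\|\le1\}$, a symmetric convex body. For $\theta$ as above,

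$$\theta+E_v\subseteq Q_v\subseteq\theta+11E_v.$$

For $\tilde\theta\in Q_v$, $\zeta\in E_v$ and $\|x\|_\infty\le1$ we have

$$|\zeta'x|\le|v'x|/4+\sqrt n\le|\tilde\theta'x|+7\sqrt n.$$

The second derivative of $(\sigma(\tilde\theta'x)-y)^2$ in the direction $\zeta$ is $2(\zeta'x)^2\big(\dot\sigma^2+(\sigma-y)\ddot\sigma\big)$, with $\sigma$ and its derivatives evaluated at $\tilde\theta'x$. By (1), it is at most $C$ whatever the value of $r$.

Average Taylor's formula over $\theta+T^{-1/2}E_v$. The linear term vanishes by symmetry, so the average cumulative loss on this set is at most $L_T^\theta+C$. The set has prior mass at least $(11\sqrt T)^{-n}$. By (5) and Jensen's inequality, this copy of the AA loses at most

$$L_T^\theta+\frac n4\ln T+C.$$

*Arcs.* Let $N$ be the largest power of two not exceeding $\max(1,\rho r)$. Divide each circle into $N$ equal arcs with $r/N$ base points each. Combine the strategies of each arc by the AA with the uniform prior. This adds $\frac12\ln(r/N)$ to the loss.

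*Circles.* We claim that the $N$ arc strategies of one circle satisfy (6) with $K=C$. This is trivial for $N=1$. Otherwise, for $x\in\mathbf X_\rho$,

$$v'x=\mu\cos(\varphi-\varphi_0)$$

along the circle, for some $\varphi_0$ and some $\mu\ge r|e_1'x|\ge N$.

Give an arc the index $k\ge0$ if its angular distance from the zeros of this function lies in $[2\pi k/N,2\pi(k+1)/N)$. At most six arcs share an index. On an arc of index $k\ge1$, the function $v'x$ has constant sign and magnitude at least $4k$. If $k>6\sqrt n$, every $\tilde\theta'x$ with $\tilde\theta\in Q_v$ and $v$ on that arc has the same sign and magnitude at least $k-6\sqrt n$.

Merging stays within the range of the merged predictions. By (2), the arc's prediction is therefore within $C(1+k)^{-2}$ of 0 or 1. Summing over $k$ proves the claim.

Combine the arcs by Algorithm 1. By Lemma 2, this adds at most $c_*\ln N+\kappa\ln\ln(3N)+C$.

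*The shell.* Combine the circles by the AA with the uniform prior, adding at most $\frac{n-2}2\ln r+C$. The total excess loss over any $\theta$ in the shell is at most

$$\frac n4\ln T+\frac{n-1}2\ln r-\kappa\ln N+\kappa\ln\ln(3N)+C\le V(T,r,\rho)+\kappa\ln\ln(3+\rho r)+C.\tag{17}$$

To finish, combine the shells with $r<2B$ by the AA with prior proportional to $\sqrt r$. This adds at most $\frac14\ln(B/r)+C$. For these $r$,

$$V(T,B,\rho)-V(T,r,\rho)\ge\Big(\frac{n-1}2-\kappa\Big)\ln\frac Br-C.$$

Since $\frac{n-1}2-\kappa>\frac14$, Theorem 2 follows from (17). ∎

For Corollary 3, combine all the shells $r=2^k$ with prior proportional to $(k+1)^{-2}$. For $r<2B$ this adds at most $\ln\ln(3+B)+C$ to (17).

## 8 Proof of Theorem 3

Put $A=\max(1,aB^2)$, and let $C_1$ be a large constant. In both cases below, unused steps are filled as at the end of Section 6.

*Case 1: $A\ge C_1\ln(BT)$.* Consider the two examples $(e_1+e_2/B,\,1)$ and $(e_1-e_2/B,\,0)$. The expert $z_0e_1+(B/2)e_2$ has norm at most $B$. It loses at most $\frac14-2\nu$ on either example, for a constant $\nu>0$.

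At step $t$, the normalized weights of the AAGLM have density at most $e^{2(t-1)}$ with respect to $P_0$. Also $\int e^{a\theta_2^2}P_0(d\theta)=\sqrt2$. By Jensen's inequality, the weighted mean of $a\theta_2^2$ is at most $2t$.

After normalization, the integrals in (7) lie in $[e^{-2},1]$, and their integrands are Lipschitz functions of $\theta'x$. So the predictions for the two inputs differ by at most $C\sqrt{t/A}$. One of the two examples then costs the AAGLM at least $\frac14-C\sqrt{t/A}$.

Choosing that example at each step gives regret at least $\nu\min(T,\lfloor A/C\rfloor)$. Because $T\ge\ln^4B$, this exceeds the claimed bound when $C_1$ and $B_0$ are large.

*Case 2: $A<C_1\ln(BT)$.* Let $m\ge0$ be the largest integer with $m^22^m\le B/\sqrt A$. Then $m\le\log_2B\le T/2$ and $m^22^m\le a^{-1/2}$. Present the first $m$ examples of (8). By Lemma 3, the maximality of $m$, and $0.45\ln2<0.313$, the AAGLM loses at least

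$$0.45\ln(B/\sqrt A)-C\ge0.45\ln B-\tfrac14\ln\ln(BT)-C.$$

Every expert (9) with $\psi_1\in[0,1/\beta]$ satisfies

$$(2y_t-1)\,\theta'x_t\ge\beta2^{-t}-2\ge2^{m-t}/C-2\qquad(t\le m).$$

By (2), its total loss on these examples is $O(1)$. Now apply Lemma 4 with $\rho=1$ and $I=[0,1/\beta]$. This adds at least $\frac n4\ln T+\frac{n-2}2\ln B-C$ to the expected regret, so some realization has the regret claimed. ∎
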